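# The Optimal Near-Far Exponent of Wireless Powered Cooperative Edge Computing in Planar Random-Phase Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A wireless powered device at distance $R$ from its access point (AP) suffers the path loss twice, so offloading one bit directly costs the AP energy of order $R^{2\alpha}$. This paper determines how much of that cost cooperation can remove. We consider a planar grid of devices with known static channels, independent random phases, and linear energy harvesting. The network is passive, and no deadline or peak-power limit is imposed. For every collection of divisible tasks, a convex program gives the minimum AP energy over all protocols, including those that relay data, re-radiate energy and share computation. The characterization holds with high probability and is tight within a factor $R^{o(1)}$ when the harvesting coefficient is $R^{-o(1)}$. For one distant user assisted by idle devices, the optimal exponent is $\alpha-(4-\alpha)^2/2$ for $2\le\alpha\le3$, $3\alpha/2-2$ for $3\le\alpha\le4$, and $\alpha$ for $\alpha\ge4$. In this model, cooperation therefore beats even the one-way path loss exactly when $\alpha<4$, and the exponent vanishes at $\alpha=2$.

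**Index Terms**—Mobile edge computing, wireless power transfer, doubly near-far effect, energy cooperation, scaling laws.

## I. INTRODUCTION

In wireless powered mobile edge computing (MEC), the AP supplies every joule that the devices use. A distant device harvests little energy and needs much energy to be heard. With path-loss exponent $\alpha$, each of these two losses contributes a factor $R^\alpha$ to the AP's expenditure. This doubly near-far effect limits the range of such systems, and user cooperation is the usual remedy.

Hu, Wong and Yang [1] studied the AP's energy when a near device relays for a far one. They proposed larger networks and computing-resource sharing as extensions. Behind these extensions lies a question that optimizing a given protocol cannot answer: how little energy can the AP spend if the devices may cooperate in any way at all?

### A. Prior Works

The doubly near-far effect was identified in [2], and relaying protocols against it were developed in [3], [4]. Wireless powered MEC was studied in [5], [6], and joint communication and computation cooperation in [7]. Like [1], these works analyze or optimize specified protocols.

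Devices can also forward energy. Energy cooperation with a prescribed transfer efficiency was analyzed in [8], and multi-hop radio-frequency energy transfer was demonstrated in [9]. Distributed and phase-conjugate energy beamforming are discussed in [10], [11]. We use these ideas in our protocol. We know of no earlier converse that determines what they can achieve in a large network.

For networks whose nodes have their own power supplies, information-theoretic scaling laws were initiated by Xie and Kumar [12]. The closest work to ours is that of Özgür, Lévêque and Tse [13]. Under random phases, they showed that hierarchical cooperation has the optimal throughput exponent for $2\le\alpha\le3$, and that multi-hop does for $\alpha>3$. Niesen, Gupta and Shah [14] treated nonuniform traffic using dyadic cells. Our data-transport scheme and cut estimate adapt the methods of [13].

In those works the power budgets are given. Here they depend on the protocol, because any transmission may charge other devices and be radiated again. The main new step is to bound how much energy all such re-radiation can concentrate in an arbitrary region. That bound must then be matched, at every spatial scale, with the energy needed to move data out of the region.

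### B. Contributions

The first three results concern the passive random-phase grid of Section II. They hold with high probability, for a harvesting coefficient $\eta=R^{-o(1)}$.

- We characterize the minimum AP energy for arbitrary task sizes and workloads, over all protocols, within a factor $R^{o(1)}$ (Theorem 1). The converse permits feedback, full duplex and arbitrary coding. A half-duplex harvest-then-offload protocol matches it.
- For one distant user that must offload, we obtain the optimal exponent (Corollary 1):
$$
e^*(\alpha)=\begin{cases}\alpha-\tfrac12(4-\alpha)^2,&2\le\alpha\le3,\\ \tfrac32\alpha-2,&3\le\alpha\le4,\\ \alpha,&\alpha\ge4.\end{cases}
$$
For $2<\alpha<4$, the bottleneck lies at the intermediate distance $R^{2-\alpha/2}$ from the user.
- We obtain the exponents for evenly spaced users and for computing-resource sharing, including the number of devices that should share a task (Corollaries 2 and 3).
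- The threshold $\alpha=4$ does not rely on random phases. For any phases that admit passivity with $\eta=R^{-o(1)}$, the single-user exponent is below $\alpha$ if $2\le\alpha<4$ and equals $\alpha$ if $\alpha>4$ (Theorem 2).

Section II gives the model. Section III proves the characterization, and Section IV evaluates it. Section V treats arbitrary phases and the limits of the model, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

Let $R=2^J$. Tile $[-R,R]^2$ with unit squares and place one device at the center of each. Let $V$ be the set of devices. The AP, which hosts the MEC server, is node $0$ at the origin. Every node has one antenna, and distances $d_{ij}$ are measured in the maximum norm.

The channel coefficients are static, reciprocal and known to all nodes. Their moduli are deterministic and satisfy
$$
a\,d_{ij}^{-\alpha}\le |h_{ij}|^2\le d_{ij}^{-\alpha},\qquad i\ne j, \tag{1}
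$$
where $\alpha\ge2$ and $0<a\le1$. This covers Euclidean path loss with bounded shadowing. Unless stated otherwise, the phases of distinct unordered pairs are independent and uniform. Write $H=(h_{ij})_{i,j\in V}$, with zero diagonal, and $h=(h_{i0})_{i\in V}$.

### A. Computation Task Model

In each block, device $u$ has $I_u\ge0$ input bits, each requiring $C_u\in(0,\infty]$ units of work. The value $C_u=\infty$ describes a task that only the server can execute, with the convention $\infty\cdot0=0$.

Tasks are divisible, as in [1]. An *assignment* consists of numbers $I_{u\to w}\ge0$, for $w\in V\cup\{0\}$, with $\sum_wI_{u\to w}=I_u$. Node $w$ must learn and process the bits assigned to it. Following [1], we neglect reception energy, the server's computing energy and the return of results.

### B. Cooperation and Harvesting Model

In channel use $t$, node $i$ sends $X_i(t)$ and observes
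$$
Y_i(t)=U_i(t)+Z_i(t),\qquad U_i(t)=\sum_{j\ne i}h_{ij}X_j(t),
$$
where the noises are independent $\mathcal{CN}(0,1)$ variables. Device $i$ harvests $\eta|U_i(t)|^2$. The harvesting coefficient $\eta\in(0,1]$ is the conversion efficiency multiplied by the physical power gain at unit distance. That gain and the noise power are otherwise absorbed into the unit of energy.

We call the network *passive* if, for a fixed $\vartheta<1$,
$$
\sqrt\eta\,\|H\|\le\vartheta, \tag{2}
$$
where $\|\cdot\|$ is the spectral norm. This says that the devices recover at most a fraction $\vartheta^2$ of what they radiate. If $\eta\|H\|^2$ exceeded one, the linear model would allow them to create energy.

### C. Local and Shared Computing Model

Device $w$ has workload $b_w=\sum_uC_uI_{u\to w}$ and spends energy $b_w^p$ per block on it. Here $p\ge1$ is fixed, and the processor constant is absorbed into $C_u$. The case $p=1$ is the fixed energy per cycle of [1], without a speed cap. The case $p=3$ is the usual frequency-scaling model.

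### D. Problem Formulation

A protocol for $N$ blocks conveys independent uniform messages of $\lfloor NI_{u\to w}\rfloor$ bits from $u$ to $w$. It uses any finite number of channel uses and finite expected energy. Each input is an arbitrary function of the node's messages, its past observations and common randomness. The energy constraints are
$$
\mathbb E\sum_t|X_0(t)|^2\le NE,\qquad
\mathbb E\sum_t|X_i(t)|^2+Nb_i^p\le\eta\,\mathbb E\sum_t|U_i(t)|^2\quad(i\in V). \tag{3}
$$
The energy $E$ is *achievable* if some assignment admits such protocols with error probability tending to zero as $N\to\infty$. Our problem is
$$
\text{(P1):}\qquad E^*=\inf\{E:\ E\text{ is achievable}\}.
$$

Constraint (3) lets a device borrow energy, and lets it transmit, decode and harvest simultaneously. These freedoms strengthen the converse. Our protocol uses none of them.

*Notation:* Put
$$
\beta=\alpha-2,\qquad\gamma=\min\{1,\beta\}.
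$$
The letter $K$ denotes constants depending only on $\alpha,a,p,\vartheta$. We write $f\lesssim g$ for $f\le J^Kg$, and $f\doteq g$ for $f=R^{o(1)}g$. Throughout, $R$ is sufficiently large. Functions on $V$, including indicators $1_S$, also denote diagonal matrices. We often use the bound $\sum_{j\ne i}d_{ij}^{-2}\le KJ$.

## III. THE MINIMUM ENERGY OF COOPERATIVE MEC

### A. Reducing Problem (P1) to a Convex Program

The scales $r,s,\delta,\rho,\sigma$ are always powers of two. An *$r$-cell* is the set of $r^2$ devices in a square $[kr,(k+1)r]\times[lr,(l+1)r]$ with integer $k,l$. Let $Q_r(u)$ be the $r$-cell containing $u$.

We partition $V$ into $12J+4$ *zones*. Four zones are the 1-cells touching the AP, and we call their devices *gateways*. For each $\sigma=1,2,\dots,R/2$, the twelve $\sigma$-cells tiling $[-2\sigma,2\sigma]^2\setminus(-\sigma,\sigma)^2$ are also zones. A device $u$ in a zone of side $\sigma$ satisfies $\sigma/2\le d_{u0}\le2\sigma$.

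A *family* $\mathcal A$ is a nonempty set of cells of a common side $r$ within one zone, of side $\sigma$. Let $n_\delta(\mathcal A)$ count the $\delta$-cells containing a member of $\mathcal A$, and define
$$
W(\mathcal A)=\sigma^{-\alpha}\Big(r^2|\mathcal A|+\sum_{r\le\delta\le\sigma}\delta^{4-\alpha}n_\delta(\mathcal A)\Big). \tag{4}
$$
The first term represents direct harvesting. The term indexed by $\delta$ represents energy collected by whole $\delta$-cells and focused onto $\mathcal A$.

A *plan* splits the task of each user $u$, in a zone of side $\sigma$, as
$$
I_u=\sum_{s\le\sigma}x_{u,s}+x_{u,\infty},\qquad x_{u,s},\,x_{u,\infty}\ge0.
$$
The part $x_{u,s}$ is shared equally within $Q_s(u)$, so $s=1$ means local computing. The part $x_{u,\infty}$ goes to the AP. The *demand* of an $r$-cell $Q$ within a zone is
$$
D_Q(x)=r^\gamma\sum_{u\in Q}\sum_{s>r}x_{u,s}+r^{2-2p}\Big(\sum_{u\in Q}C_ux_{u,r}\Big)^p, \tag{5}
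$$
where $s>r$ includes $s=\infty$. Consider the convex program
$$
\text{(P2):}\qquad \Phi=\min_x\ \max_{\mathcal A}\ \frac{\sum_{Q\in\mathcal A}D_Q(x)}{W(\mathcal A)}.
$$

**Theorem 1 (Minimum AP Energy):** With probability at least $1-1/R$ over the phases, the following holds simultaneously for all tasks and all $\eta\in(0,1]$ satisfying (2):
$$
\frac{\Phi}{\eta J^K}\le E^*\le\frac{\Lambda\Phi}{\eta^2},\qquad
\Lambda=\begin{cases}\exp\big(K\sqrt{J\log J}\big),&2\le\alpha<3,\\ J^K,&\alpha\ge3.\end{cases} \tag{6}
$$
The upper bound is achieved by a half-duplex protocol in which devices spend only energy already harvested. As $N\to\infty$, it needs at most $\Lambda\sum_uI_u$ channel uses per block.

The proof is given in Section III-E, after six lemmas.

### B. Properties of the Channel

For $s=1,2,\dots,R$, let $H_s$ keep the entries of $H$ with $s\le d_{ij}<2s$ and set the others to zero. Thus $H=\sum_sH_s$.

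**Lemma 1:** With probability at least $1-1/R$, both of the following hold.

1) For all $s$ and all $S,T\subseteq V$,
$$
\|1_SH_s1_T\|^2\le KJ(|S|+|T|)s^{-\alpha},\qquad \|H_s\|^2\le KJs^{-\beta}. \tag{7}
$$

2) Let $Q,Q'$ be distinct cells of $m\ge J^2$ devices each, lying in a common $r$-cell. Order the columns of the channel matrix from $Q$ to $Q'$ lexicographically by device position. At least $m/32$ columns have squared distance at least $amr^{-\alpha}/4$ from the span of the preceding columns.

*Proof:* See Appendix A.

We assume these properties for the rest of Sections III and IV.

**Remark 1 (Passivity):** By (7), $\|H\|^2\le KJ^3$. Thus (2) holds whenever $\eta\le\vartheta^2/(KJ^3)$, and passivity is compatible with $\eta=R^{-o(1)}$. For all passive $\eta=R^{-o(1)}$, Theorem 1 gives $E^*\doteq\Phi$.

### C. Limits on Moving Energy and Data

Assume (2). Fix an assignment and protocols achieving $E$, and take $N$ sufficiently large. Regard each signal as an element of the Hilbert space with norm $\|X_i\|^2=N^{-1}\mathbb E\sum_t|X_i(t)|^2$. For $X=(X_i)_{i\in V}$, put $\|X\|^2=\sum_i\|X_i\|^2$. Scalar matrices act on such vectors with their usual spectral norms. The model gives
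$$
U=hX_0+HX,\qquad \|X_i\|^2+b_i^p\le\eta\|U_i\|^2,\qquad\|X_0\|^2\le E. \tag{8}
$$

The next lemma shows that passivity survives polynomial reweighting of the devices. It controls any number of re-radiation steps at once.

**Lemma 2 (Weighted Passivity):** There is a number $\ell\in[1,J^K]$ with the following property. If positive weights satisfy
$$
w_i/w_j\le(1+d_{ij}/\ell)^{\beta/2}\qquad(i,j\in V), \tag{9}
$$
then $\|wHw^{-1}\|\lesssim1$, and for every $O\subseteq V$,
$$
\|w1_OU\|\le K\,\big\|w1_O\big(hX_0+H1_{V\setminus O}X\big)\big\|. \tag{10}
$$

*Proof:* See Appendix B.

For a family $\mathcal A$ of $r$-cells in a zone of side $\sigma$, let $A$ be the union of its cells. Define
$$
\bar r=\max\{1,\min\{r,\sigma/4\}\},\qquad S(\mathcal A)=\{i\in V:d(i,A)<\bar r\}.
$$

**Lemma 3 (Limit on Energy Concentration):** Every family satisfies
$$
\|1_{S(\mathcal A)}U\|^2\lesssim W(\mathcal A)E.
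$$

*Proof:* See Appendix C.

For a cell $P$ of side $k$, let $P^+=\{i\in V:d(i,P)<k\}$. This set has at most $9k^2$ devices. Each device belongs to at most nine such sets for a given $k$.

**Lemma 4 (Energy Needed to Leave a Cell):** Let $P$ be a $k$-cell with $d(0,P)\ge k-\frac12$. Suppose its users assign $L$ bits per block to nodes outside $P^+$, including the AP. Then $k^\gamma L\lesssim\|1_{P^+}X\|^2$.

*Proof:* See Appendix D.

### D. Energy Focusing and Data Transport

**Lemma 5 (Energy Delivery):** Fix a zone and a scale $r$. Suppose numbers $D_Q\ge0$ on its $r$-cells satisfy $\sum_{Q\in\mathcal A}D_Q\le\phi W(\mathcal A)$ for every family of these cells. Then, for any phases, AP energy $KJ\phi/\eta^2$ suffices to leave each device of each $Q$ with energy at least $D_Q/r^2$. The number of channel uses is bounded independently of the demands.

*Proof:* See Appendix E.

Define the energy profile
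$$
\pi_{u,r}=\sum_{s\le r}s^{\gamma-2}1_{Q_s(u)}.
$$
Averaging over a cell gives
$$
\frac1{r^2}\sum_{v\in Q_r(u)}\pi_{v,r}=\sum_{s\le r}\frac{s^\gamma}{r^2}\,1_{Q_r(u)}\le(J+1)\pi_{u,r}. \tag{11}
$$

**Lemma 6 (Data Delivery):** Let $u,v$ lie in one $r$-cell. Long messages can be sent from $u$ to $v$ in half duplex, with maximal error probability tending to zero. Per bit, the scheme takes at most $\Lambda$ channel uses, and device $i$ spends at most $\Lambda(\pi_{u,r}(i)+\pi_{v,r}(i))$. Here $\Lambda$ has the form given in (6). If $\gamma$ is replaced by $1$, the statement holds with $\Lambda=J^K$ for every $\alpha\ge2$ and all phases.

*Proof:* See Appendix F.

### E. The Approximate Equivalence of Problems (P1) and (P2)

*Proof of Theorem 1, lower bound:* We convert the assignment of an arbitrary protocol into a plan. Consider a user $u$ in a zone of side $\sigma$. For bits assigned to a device $w$, let $s\ge1$ be the least power of two exceeding $d_{uw}$. Count these bits in $x_{u,s}$ if $s\le\max\{1,\sigma/4\}$. Count all other bits, including those assigned to the AP, in $x_{u,\infty}$.

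Fix a family $\mathcal A$ of $r$-cells, with union $A$, and put $S=S(\mathcal A)$. A bit counted in $x_{u,s}$ with $s>r$ goes either to the AP or to a device at distance at least $\max\{1,r/4\}$ from $u$.

Divide $A$ into cells $P$ of side $k=\max\{1,r/8\}$. Every device of $P^+$ is within distance $2k-2<\max\{1,r/4\}$ of every user of $P$. Hence these bits leave $P^+$. Also $P^+\subseteq S$ and $d(0,P)\ge\sigma/2\ge k-\frac12$. Summing Lemma 4 over the cells $P$ yields
$$
r^\gamma\sum_{u\in A}\sum_{s>r}x_{u,s}\lesssim\|1_SX\|^2. \tag{12}
$$

The variables $x_{u,r}$ vanish unless $r\le\max\{1,\sigma/4\}$, in which case $\bar r=r$. For $u\in Q\in\mathcal A$, the corresponding bits are then processed in $Q^+\subseteq S$. Hölder's inequality gives
$$
r^{2-2p}\Big(\sum_{u\in Q}C_ux_{u,r}\Big)^p\le9^{p-1}\sum_{w\in Q^+}b_w^p. \tag{13}
$$
Combining (8), (12), (13) and Lemma 3, we obtain
$$
\sum_{Q\in\mathcal A}D_Q(x)\lesssim\sum_{i\in S}\big(\|X_i\|^2+b_i^p\big)\le\eta\|1_SU\|^2\lesssim\eta W(\mathcal A)E.
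$$
This holds for every family, so $\Phi\lesssim\eta E$.

*Upper bound:* Take an optimal plan $x$. For finite $s>1$, use Lemma 6 to distribute $x_{u,s}$ equally over $Q_s(u)$. Send $x_{u,\infty}$ to the gateway $o$ of $u$'s quadrant, which lies in $Q_{2\sigma}(u)$. The gateway forwards it to the AP at constant cost per bit. Perform all transfers in succession. This gives the stated number of channel uses, and it remains to supply the energy beforehand.

For a zone $\mathcal Z$ and an $r$-cell $Q$ in it, put
$$
L_{\mathcal Z}=\sum_{u\in\mathcal Z}x_{u,\infty},\qquad
D'_Q=r^\gamma\sum_{u\in Q}\ \sum_{s\ge\max\{r,2\}}x_{u,s}.
$$
By Hölder's inequality, the computing energy of device $w$ is at most $(J+1)^{p-1}\sum_r r^{-2}D_{Q_r(w)}$. Now apply (11) and the inequality $\pi_{u,2\sigma}\le\pi_{u,\sigma}+\pi_{o,2\sigma}$. The vector of all device expenditures per block is at most $J^K\Lambda$ times
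$$
\sum_{\mathcal Z}\Big[\sum_{r\le\sigma}\ \sum_{r\text{-cells }Q\subseteq\mathcal Z}\frac{D_Q+D'_Q}{r^2}\,1_Q+L_{\mathcal Z}\,\pi_{o,2\sigma}\Big]. \tag{14}
$$

For $r=1$ we have $D'_Q\le D_Q$. For $r\ge2$, $D'_Q$ is at most twice the total demand of the four $(r/2)$-cells in $Q$. Replacing every cell of a family by its four subcells at most doubles $W$, because $4(r/2)^{4-\alpha}\le r^2$. Therefore
$$
\sum_{Q\in\mathcal A}(D_Q+D'_Q)\le5\Phi W(\mathcal A).
$$
Lemma 5 supplies the first part of (14) with AP energy $KJ\Phi/\eta^2$ per zone and scale.

For the second part, the family $\{\mathcal Z\}$ gives $\sigma^\gamma L_{\mathcal Z}\le2\Phi\sigma^{2-\alpha}$. Devices of $Q_s(o)$ are within distance $s$ of the AP. For $s\le2\sigma$, direct harvesting thus supplies $L_{\mathcal Z}s^{\gamma-2}1_{Q_s(o)}$ with AP energy at most
$$
\frac{L_{\mathcal Z}s^{\alpha+\gamma-2}}{a\eta}\le\frac{K\Phi}{\eta}.
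$$
There are at most $KJ^2$ pairs of zones and scales. Charging for all $N$ blocks takes a number of channel uses bounded independently of $N$. Enlarging the constant in $\Lambda$ proves (6). ∎

**Remark 2 (Size of the Convex Program):** By Appendix E, the exponentially many constraints $\sum_{Q\in\mathcal A}D_Q\le\phi W(\mathcal A)$ are equivalent to the flow constraints (20). Hence (P2) has a convex formulation with $O(|V|\log|V|)$ variables and constraints.

## IV. NEAR-FAR EXPONENTS

In this section, (2) holds and $\eta=R^{-o(1)}$, so $E^*\doteq\Phi$. A user is *distant* if its zone has side $R/2$. Devices not specified as users have no tasks. Put
$$
r_*=R^{(2-\alpha/2)^+},\qquad (z)^+=\max\{z,0\}.
$$
For a distant user, (4) gives, up to factors $J^K$,
$$
W(\{Q_r(u)\})\doteq R^{-\alpha}(r^2+r_*^2). \tag{15}
$$

### A. The Effect of Path Loss

**Corollary 1 (One Distant User):** If one distant user has $I_u=1$ and $C_u=\infty$, then
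$$
E^*\doteq R^{e^*(\alpha)},\qquad e^*(\alpha)=\alpha-(2-\gamma)(2-\alpha/2)^+.
$$

*Proof:* The only finite-cost plan has $x_{u,\infty}=1$. The cell $Q_r(u)$ has demand $r^\gamma$, and all other $r$-cells have demand zero. Adding cells to a family increases $W$. Thus
$$
\Phi\doteq R^\alpha\max_{r\le R/2}\frac{r^\gamma}{r^2+r_*^2}\doteq R^\alpha r_*^{\gamma-2}.\qquad∎
$$

**Remark 3 (Location of the Bottleneck):** Moving a bit out of radius $r$ takes about $r^\gamma$ energy within that radius. Below $r_*$, the available energy comes mainly from focusing and hardly grows with $r$. Above $r_*$, it comes mainly from direct harvesting and grows as $r^2$. The ratio of need to supply is largest at the crossover.

**Remark 4 (Both Forms of Cooperation Are Needed):** Suppose devices relay data but harvest only the AP's signal, as in [1]. The user then has energy at most $K\eta R^{-\alpha}E$, so Lemma 4 with $k=1$ forces an exponent of at least $\alpha$. A single nearest-neighbor path attains it.

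Suppose instead that helpers forward energy and then remain silent while the user transmits directly. The user needs energy of order $R^\alpha$. Lemmas 3 and 5 with $r=1$ give the exponent $\alpha+\min\{\alpha,2\alpha-4\}$. Table I compares the four cases.

**TABLE I. Exponent of the AP energy for one distant user**

| Cooperation | $\alpha=2$ | $2.5$ | $3$ | $3.5$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| None | 4 | 5 | 6 | 7 | 8 | 10 |
| Energy only | 2 | 3.5 | 5 | 6.5 | 8 | 10 |
| Data only | 2 | 2.5 | 3 | 3.5 | 4 | 5 |
| Unrestricted | 0 | 1.375 | 2.5 | 3.25 | 4 | 5 |

### B. The Effect of User Density

**Corollary 2 (Evenly Spaced Users):** Let $\Delta\le R/2$ be a power of two. Suppose every $\Delta$-cell in the zones of side $R/2$ contains exactly one user, with $I_u=1$ and $C_u=\infty$. Then
$$
E^*\doteq R^\alpha\max\big\{\Delta^{-(2-\gamma)(2-\alpha/2)^+},\ R^\gamma\Delta^{-2}\big\}. \tag{16}
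$$

*Proof:* Put $\sigma=R/2$ and first let $r\le\Delta$. A family containing $k$ users has demand $kr^\gamma$ and satisfies
$$
W\ge\tfrac12\sigma^{-\alpha}k\big(r^2+\Delta^{(4-\alpha)^+}\big).
$$
The family of all occupied $r$-cells in a zone attains this bound within a factor $KJ$. Indeed, it has $n_\delta=k$ for $\delta\le\Delta$ and $n_\delta=k\Delta^2/\delta^2$ otherwise. Maximizing over $r\le\Delta$ gives the first term of (16).

For $r\ge\Delta$, every cell has demand $r^{\gamma+2}/\Delta^2$. The ratio in (P2) is therefore at most $\sigma^{\alpha+\gamma}/\Delta^2$. The family consisting of a whole zone attains half of this value. ∎

In particular, when every distant device offloads, the exponent is $\min\{2\alpha-2,\alpha+1\}$.

### C. The Effect of Computing-Resource Sharing

**Corollary 3 (Computing, Sharing or Offloading):** Let $\alpha>2$. Suppose one distant user has $I_u=1$ and local computing cost $C_u^p=R^\kappa$, with fixed $\kappa\ge0$. Then $E^*\doteq R^e$, where
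$$
e=\min\{\alpha,2\alpha-4\}+\gamma\min\Big\{\frac{\kappa}{\gamma+2p-2},\ (2-\alpha/2)^+\Big\}.
$$

*Proof:* In any plan, some option carries a fraction at least $1/(J+2)$ of the task. Plans using a single option are therefore optimal within a factor $(J+2)^p$. By (15), an option $s\le r_*$ has cost
$$
\doteq R^\alpha r_*^{-2}\max\{s^\gamma,R^\kappa s^{2-2p}\}.
$$
Offloading has cost $\doteq R^\alpha r_*^{\gamma-2}$. An option $s>r_*$ costs at least this much, up to $J^K$, because its data must leave a cell of side comparable to $r_*$.

The displayed maximum is minimized at $s_0=R^{\kappa/(\gamma+2p-2)}$, where it equals $s_0^\gamma$. Rounding to a power of two changes only constants. Hence $\Phi\doteq R^\alpha r_*^{-2}\min\{s_0,r_*\}^\gamma$. ∎

**Remark 5 (When Binary Decisions Suffice):** For $p=1$, either local computing or full offloading attains this exponent, which parallels the binary structure found in [1]. For $p>1$ and $0<\kappa<(\gamma+2p-2)(2-\alpha/2)$, both lose a power of $R$. In that range, sharing among about $s_0^2$ neighbors is optimal in exponent.

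## V. EXTENSIONS

### A. Arbitrary Phases

**Theorem 2 (The Threshold $\alpha=4$):** Consider the task of Corollary 1, with any reciprocal channel satisfying (1).

1) If $2\le\alpha<4$, then $E^*\le J^K\eta^{-2}R^{3\alpha/2-2}$.

2) If $\alpha>4$ and (2) holds, then $R^\alpha/(K\eta)\le E^*\le KR^\alpha/\eta$.

*Proof:* See Appendix G.

Thus, for $\alpha>4$, no use of re-radiated energy improves on a single multi-hop path by more than a constant factor. For $\alpha<4$, the exponent is strictly below $\alpha$ provided $\eta=R^{-o(1)}$. This proviso matters, since strongly aligned phases can make passivity require a polynomially small $\eta$.

### B. Limits of the Model

- **Deadlines and hardware:** The lower bounds remain valid under deadlines, peak-power limits and finite batteries. The protocol assumes sufficient bandwidth and storage, phase synchronization and linear harvesting. Channel estimation is not charged.
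- **Finite networks:** The results are asymptotic. Focusing pays the coefficient $\eta$ twice, so it improves on direct charging of a distant device only once $\eta R^{4-\alpha}$ is large.
- **Propagation:** Independent phases are an idealization that can overstate the spatial degrees of freedom of very large networks [15]. We have not determined the optimal exponent for deterministic line-of-sight phases with $\alpha\le4$.

## VI. CONCLUSION

For passive planar grids with random phases and a subpolynomial harvesting loss, a convex program determines the minimum AP energy of cooperative MEC within a factor $R^{o(1)}$. For one distant user, data relaying lowers the near-far exponent from $2\alpha$ to $\alpha$. Joint energy and data cooperation lowers it further exactly when $\alpha<4$, and no protocol improves on $e^*(\alpha)$.

## APPENDIX A: PROOF OF LEMMA 1

1) Fix $s,S,T$ and unit vectors $y,x$ supported on $S,T$, respectively. Then
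$$
y^\dagger H_sx=\sum_{i<j}(H_s)_{ij}(\bar y_ix_j+\bar y_jx_i).
$$
The terms are independent and centered. Their moduli are deterministic, with squares summing to at most $2s^{-\alpha}$. Hoeffding's inequality for the real and imaginary parts gives
$$
\Pr\{|y^\dagger H_sx|>t\}\le4e^{-t^2s^\alpha/8}.
$$

We use the standard net argument [16]. The unit sphere of $\mathbb C^k$ has a $1/4$-net of size at most $9^{2k}$. A matrix norm is at most twice the maximum of its bilinear form over two such nets. There are at most $(8R^2)^k$ pairs $(S,T)$ with $|S|+|T|=k$. Take $t^2=KJks^{-\alpha}$ with $K$ large, and sum over nets, sets, $k$ and $s$. This proves the first bound in (7), with failure probability at most $1/(2R)$.

Partition $H_s$ into blocks indexed by $s$-cells. Each block row and block column has at most 25 nonzero blocks. The norm of any matrix with this pattern is at most 25 times its largest block norm. Each block has squared norm at most $KJs^{2-\alpha}$, which proves the second bound.

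2) The cells are disjoint, so the columns $f_1,\dots,f_m$ have independent entries. For $i\le m/2$, condition on the preceding columns. Let $\Pi$ project onto their orthogonal complement, and put $\xi=f_i^\dagger\Pi f_i$. Since $\Pi$ has rank at least $m/2$,
$$
\mathbb E\xi=\sum_j\Pi_{jj}|f_{ij}|^2\ge amr^{-\alpha}/2.
$$
Using $|\Pi_{jk}|^2\le\Pi_{jj}\Pi_{kk}$, we also have
$$
\mathbb E\xi^2=(\mathbb E\xi)^2+\sum_{j\ne k}|\Pi_{jk}|^2|f_{ij}|^2|f_{ik}|^2\le2(\mathbb E\xi)^2.
$$
The Paley–Zygmund inequality gives $\Pr\{\xi\ge\mathbb E\xi/2\}\ge1/8$.

The number of qualifying columns therefore stochastically dominates a $\mathrm{Bin}(m/2,1/8)$ variable. It is below $m/32$ with probability at most $e^{-m/128}\le e^{-J^2/128}$. There are at most $KJR^4$ choices of $(Q,Q',r)$, so the total failure probability is at most $1/(2R)$ for large $R$. ∎

## APPENDIX B: PROOF OF LEMMA 2

Conjugation by slowly varying weights follows the idea of Combes and Thomas [17]. We first show that $\|wHw^{-1}-H\|\le KJ^{-1/2}$. If $\beta=0$, the weights are constant and we take $\ell=1$. Otherwise, put $\mu=\min\{1,\beta/2\}$ and $\ell=J^{2/\mu}$.

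Consider a nonzero block $B$ of $H_s$ between two $s$-cells. Their union has diameter at most $3s$. After rescaling $w$, we have $1\le w\le\lambda:=(1+3s/\ell)^{\beta/2}$ on this union. The identity
$$
wBw^{-1}-B=(w-1)Bw^{-1}+B(w^{-1}-1)
$$
bounds the norm of its left side by $2(\lambda-1)\|B\|$. The block estimate of Appendix A then gives
$$
\|wH_sw^{-1}-H_s\|\le K\sqrt J\,s^{-\beta/2}(\lambda-1).
$$
For $s\le\ell$ we have $\lambda-1\le K(s/\ell)^\mu$. For $s>\ell$ we have $\lambda\le K(s/\ell)^{\beta/2}$. In both cases the last display is at most $K\sqrt J\,\ell^{-\mu}$. Summing over $s$ proves the claim.

Consequently $\|wHw^{-1}\|\lesssim1$. By (2) and $\eta\le1$, also $\sqrt\eta\|wHw^{-1}\|\le(1+\vartheta)/2$ for large $R$. Now write
$$
w1_OU=w1_O\big(hX_0+H1_{V\setminus O}X\big)+1_O(wHw^{-1})\,w1_OX.
$$
By (8), the last term has norm at most $\frac{1+\vartheta}2\|w1_OU\|$. Rearranging proves (10). ∎

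## APPENDIX C: PROOF OF LEMMA 3

*Step 1: Decay away from the AP.* The weights $w_i=(1+d_{i0}/\ell)^{\beta/2}$ satisfy (9), and $\|wh\|^2\le K\sum_id_{i0}^{-2}\le KJ$. Apply (10) with $O=V$. Since $w_i^2\ge\ell^{-\beta}d_{i0}^\beta$ and $\|X_i\|\le\|U_i\|$, we obtain
$$
\sum_id_{i0}^\beta\|X_i\|^2\lesssim E. \tag{17}
$$

*Step 2: Weights centered on the target.* Write $S=S(\mathcal A)$ and $W=W(\mathcal A)$. Every device of $S$ is at distance at least $\sigma/4$ from the AP. Partition $V$ into
$$
F=\{i:d_{i0}<\sigma/16\},\quad M=\{i:\sigma/16\le d_{i0}<\sigma/8\},\quad O=\{i:d_{i0}\ge\sigma/8\}.
$$
The weights $v_i=(1+d(i,S)/\ell)^{-\beta/2}$ satisfy (9) and equal one on $S\subseteq O$. By (10),
$$
\|1_SU\|\le K\big(\|v1_Oh\|\sqrt E+\|vH1_MX\|+\|v1_OH1_FX\|\big). \tag{18}
$$

Partition $O$ into $S$, the sets $T_\delta=\{i\in O:\delta\le d(i,S)<2\delta\}$ for $1\le\delta\le\sigma$, and the remainder $T_\infty$. Call $S$ and the sets $T_\delta$ with $\delta\le\sigma$ the *near pieces*. We have $v^2\lesssim\delta^{-\beta}$ on $T_\delta$, and $v^2\lesssim\sigma^{-\beta}$ on $T_\infty\cup M$.

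Counting neighboring cells gives $|S|\le9r^2|\mathcal A|$. Similarly, $|T_\delta|\le25r^2|\mathcal A|$ for $\delta<r$, and $|T_\delta|\le49\delta^2n_\delta(\mathcal A)$ for $\delta\ge r$. Together with (4), this shows that, for every near piece $T$ and every $1\le\rho\le\sigma$,
$$
\sigma^{-\alpha}|T|\max_Tv^2\lesssim W,\qquad \sigma^{-\alpha}\rho^{2-\beta}\le W,\qquad\sigma^{-2\beta}\le W. \tag{19}
$$
The last two inequalities follow from $\sigma^\alpha W\ge\max\{1,\sigma^{2-\beta}\}$.

*Step 3: The AP and the middle region.* On $O$ we have $|h_{i0}|^2\le K\sigma^{-\alpha}$, and $\sum_{i\in O}|h_{i0}|^2\lesssim\sigma^{-\beta}$. Use the first estimate on the near pieces and the second on $T_\infty$. By (19),
$$
\|v1_Oh\|^2\lesssim W+\sigma^{-2\beta}\lesssim W.
$$
By Lemma 2 and (17),
$$
\|vH1_MX\|^2\le\|vHv^{-1}\|^2\|v1_MX\|^2\lesssim\sigma^{-2\beta}E\le WE.
$$

*Step 4: The inner region.* Split $F$ into the shells $F_\rho=\{i\in F:\rho/2\le d_{i0}<\rho\}$, for $1\le\rho\le\sigma$. Then $|F_\rho|\le4\rho^2$, and (17) gives $\|1_{F_\rho}X\|^2\lesssim\rho^{-\beta}E$.

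Only the matrices $H_s$ with $s>\sigma/32$ connect $F$ to $O$. For a near piece $T$, the first bound in (7), together with (19) and $v\le1$, yields
$$
\|v1_TH1_{F_\rho}X\|^2\lesssim\big(\max_Tv^2\big)(|T|+\rho^2)\sigma^{-\alpha}\rho^{-\beta}E\lesssim WE.
$$
The second bound in (7) gives $\|1_OH1_F\|^2\lesssim\sigma^{-\beta}$, and (17) gives $\|X\|^2\lesssim E$. Hence
$$
\|v1_{T_\infty}H1_FX\|^2\lesssim\sigma^{-2\beta}E\le WE.
$$
Summing these at most $KJ^2$ contributions and substituting into (18) proves the lemma. ∎

## APPENDIX D: PROOF OF LEMMA 4

For $\tau=0,\dots,k-1$, let $\Omega=\{i\in V:d(i,P)\le\tau\}$. We apply the cut-set argument [18]. Give the nodes outside $\Omega$ the common randomness and all messages other than the $L$ bits under consideration. Their inputs are then functions of this information and their past outputs, so they can be subtracted from their observations.

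By the Gaussian entropy bound and $\ln(1+z)\le z$, each channel use conveys at most as many nats as the expected signal energy received from $\Omega$. Fano's inequality gives
$$
(1-o(1))L\ln2\le\|1_{V\setminus\Omega}H1_\Omega X\|^2+\Big\|\sum_{i\in\Omega}h_{0i}X_i\Big\|^2
$$
as $N\to\infty$.

For $i\in\Omega$, put $\Delta_i=\tau+1-d(i,P)\ge1$. Device $i$ is at distance at least $\Delta_i$ from $V\setminus\Omega$, and at least $\Delta_i/2$ from the AP. It contributes across the cut through $H_s$ only if $\Delta_i<2s$. By (7), the first term on the right is
$$
\lesssim\sum_ss^{-\beta}\sum_{i\in\Omega:\,\Delta_i<2s}\|X_i\|^2\lesssim\sum_{i\in\Omega}\Delta_i^{-\beta}\|X_i\|^2.
$$
The second term obeys the same bound by Cauchy–Schwarz, since $\sum_{i\in\Omega}|h_{0i}|^2\Delta_i^\beta\le KJ$.

Finally, average over $\tau$. The coefficient of $\|X_i\|^2$ is zero outside $P^+$. Inside $P^+$ it is at most
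$$
\frac1k\sum_{n=1}^kn^{-\beta}\le k^{-\gamma}\sum_{n=1}^k\frac1n\lesssim k^{-\gamma}.\qquad∎
$$

## APPENDIX E: PROOF OF LEMMA 5

Give each $r$-cell a private supply of size $\phi\sigma^{-\alpha}r^2$. For $r\le\delta\le\sigma$, give each $\delta$-cell a supply of size $\phi\sigma^{-\alpha}\delta^{4-\alpha}$, accessible to the $r$-cells within it. The total supply accessible to a family $\mathcal A$ is exactly $\phi W(\mathcal A)$.

By the max-flow min-cut theorem, the hypothesis is equivalent to the existence of nonnegative numbers satisfying
$$
D_Q\le f_Q+\sum_{r\le\delta\le\sigma}f_{Q,\delta},\qquad f_Q\le\phi\sigma^{-\alpha}r^2,\qquad\sum_{Q\subseteq P}f_{Q,\delta}\le\phi\sigma^{-\alpha}\delta^{4-\alpha}, \tag{20}
$$
where the last inequality holds for every $\delta$-cell $P$ in the zone.

The AP first radiates energy $E_0$. Every device of the zone stores at least $a\eta(2\sigma)^{-\alpha}E_0$. The shares $f_Q/r^2$, and $f_{Q,1}$ when $r=1$, are each at most $\phi\sigma^{-\alpha}$. They are kept from this initial charge.

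Now let $P$ be a $\delta$-cell with $\delta\ge2$, and let $j\in P$. Suppose every other device $i\in P$ transmits $\sqrt\varepsilon\,\bar h_{ji}/|h_{ji}|$. The signals add in phase at $j$, which harvests at least
$$
\eta a(\delta^2-1)^2\delta^{-\alpha}\varepsilon\ge\tfrac12\eta a\delta^{4-\alpha}\varepsilon.
$$
Serve the devices of $P$ one at a time, delivering $f_{Q,\delta}/r^2$ to each device of each $Q\subseteq P$. By (20), each transmitter spends at most $2\phi\sigma^{-\alpha}/(a\eta)$ in total at this scale. There are at most $J+1$ scales, so $E_0=KJ\phi/\eta^2$ covers all expenditures from the initial charge. ∎

## APPENDIX F: PROOF OF LEMMA 6

*1) Multi-hop transport, with $\gamma=1$.* Consider a simple nearest-neighbor path. Let odd and even hops alternate. Each transmitter sends $\pm1$ symbols multiplied by fresh independent random signs, known to its receiver.

The desired signal has power at least $a$. The interference is centered, independent across channel uses, and has power at most $KJ$. Repeating a symbol $K'J$ times, for a large constant $K'$, and making a hard decision gives a binary symmetric channel. Its crossover probability is at most $1/10$ by Chebyshev's inequality. Coding and pipelining many packets therefore cost at most $KJ$ channel uses per bit, and at most $KJ$ energy per bit at each device on the path.

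To spread this expenditure, choose independent uniform points $u_s\in Q_s(u)$ for $s\le r$, and $v_s\in Q_s(v)$ for $s<r$. Use the route
$$
u=u_1\to u_2\to u_4\to\cdots\to u_r\to v_{r/2}\to\cdots\to v_1=v,
$$
where each leg follows a row and then a column. The leg from $u_{s/2}$ to $u_s$ stays in $Q_s(u)$. It visits a given device only if that device shares a row or column with an endpoint, which has probability at most $K/s$. The same bound applies on $v$'s side.

Split the message among the routes in proportion to their probabilities, and operate the legs in succession. This proves the lemma with $\gamma=1$ and $\Lambda=J^K$, for all phases. In particular, it covers $\alpha\ge3$.

*2) Hierarchical transport, for $2\le\alpha<3$.* Here $\gamma=\beta$. We use the three-stage architecture of [13], while tracking the energy spent by each device. Put $g=2^{\lceil\sqrt{J\log_2J}\rceil}$. We prove the lemma for $r\le g^k$, with a factor $\Lambda_k$, by induction on $k$.

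For $k=1$, direct transmission gives $\Lambda_1=Kg^\alpha$, since $\pi_{u,r}(u)\ge1$. For the induction step, let $s=g^k<r\le gs$ and $m=s^2\ge J^2$. If $u,v$ share an $s$-cell, the induction hypothesis applies. Otherwise, put $Q=Q_s(u)$ and $Q'=Q_s(v)$, and build the following channel with input $\xi\in\{\pm1\}^m$.

- Device $u$ sends $\xi_i$ to the $i$th device of $Q$, using the induction hypothesis.
- The devices of $Q$ simultaneously transmit $\sqrt{e_0}\,\xi_i$, where $e_0=400r^\alpha/(am)$.
- Each device of $Q'$ rounds the real and imaginary parts of its observation to adjacent integers, independently and without bias. It clips them at magnitude $\lceil m\sqrt{e_0}+10m\rceil$ and sends the resulting at most $KJ$ bits to $v$, using the induction hypothesis.

The first and third stages operate on long blocks, so their total error probability tends to zero. With those stages correct, we have a finite memoryless channel from $\xi$ to the quantized vector $\widehat Y$.

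Take $\xi$ uniform, and consider a column $f_i$ supplied by Lemma 1-2). Given $\xi_{i+1},\dots,\xi_m$, subtract their contributions from $\widehat Y$. Project onto the unit vector along the component of $f_i$ orthogonal to the preceding columns. Without clipping, the result is $A_i\xi_i$ plus noise, with $A_i\ge10$.

Conditional on $\xi$, the errors from noise and rounding are centered and independent across receivers, with variance at most $2$. A sign decision on the unclipped projection therefore errs with probability at most $1/50$. The probability of any clipping is at most $m/(10m-1)^2\le1/81$. The total is below $1/10$, so Fano's inequality gives
$$
I(\xi_i;\widehat Y\mid\xi_{i+1},\dots,\xi_m)\ge\tfrac12\ \text{bit}.
$$
By the chain rule, the channel has capacity at least $m/64$. Use a code of rate $m/128$ with vanishing maximal error probability [18].

Each message bit needs $128/m$ uses of this channel. By (11), the first stage costs at most $KJ\Lambda_k\pi_{u,s}$ per bit, and the third costs at most $KJ^2\Lambda_k\pi_{v,s}$. In the second stage, each device of $Q$ spends
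$$
128e_0/m\le Kg^\alpha s^{\alpha-4}=Kg^\alpha s^{\gamma-2},
$$
which is covered by $Kg^\alpha\pi_{u,s}$. Thus we may take
$$
\Lambda_{k+1}=KJ^2\Lambda_k+Kg^\alpha.
$$
The same recursion bounds the channel uses per bit. At most $\sqrt{J/\log_2J}+1$ levels are needed, giving $\Lambda\le\exp(K\sqrt{J\log J})$. All transmitted symbols have prescribed moduli, so the energy bounds hold for every message and noise realization. ∎

## APPENDIX G: PROOF OF THEOREM 2

1) Replace $\gamma$ by $1$ in (5) and in $\pi_{u,r}$. Lemma 5 and the multi-hop part of Lemma 6 hold for all phases, so the upper-bound proof of Theorem 1 applies unchanged. By (15), the resulting value of (P2) is
$$
\lesssim R^\alpha\max_r\frac r{r^2+r_*^2}\lesssim\frac{R^\alpha}{r_*}=R^{3\alpha/2-2}.
$$

2) For the upper bound, use one nearest-neighbor path and activate one hop at a time. Each device spends at most $K$ per bit and harvests at least $a\eta R^{-\alpha}E$ directly.

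For the lower bound, the cut-set inequality of Appendix D with $\Omega=\{u\}$ gives $1\le K\|X_u\|^2\le K\eta\|U_u\|^2$ for large $N$. It therefore suffices to prove
$$
\|U_u\|^2\le Kd_{u0}^{-\alpha}E. \tag{21}
$$
We use the localization method for matrices with off-diagonal decay, associated with Jaffard [19] and Sjöstrand [20].

Put $\theta=\alpha/2>2$, and let $\ell$ now be a large integer independent of $R$. For $k\in\mathbb Z^2$, define
$$
\chi_k(i)=\big(1-d(i,\ell k)/\ell\big)^+,\qquad y_k=\|\chi_kU\|,\qquad\langle k\rangle=1+\|k\|_\infty.
$$
Partition $V$ into sets $B_k$ by assigning each device to a nearest point $\ell k$. Since $\chi_k\ge1/2$ on $B_k$, we have $\|1_{B_k}X\|\le2y_k$.

Let $G_k=\chi_kH-H\chi_k$. The identity $\chi_kU=\chi_khX_0+H\chi_kX+G_kX$, together with (2) and (8), gives
$$
(1-\vartheta)y_k\le\|\chi_kh\|\sqrt E+2\sum_m\|G_k1_{B_m}\|\,y_m. \tag{22}
$$

The entries of $G_k$ have modulus at most $d_{ij}^{-\theta}\min\{1,d_{ij}/\ell\}$. Schur's test yields
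$$
\|G_k\|\le\sum_{n\ge1}8n^{1-\theta}\min\{1,n/\ell\},
$$
which tends to zero as $\ell\to\infty$. If $\|k-m\|_\infty\ge3$, the Frobenius norm also gives $\|G_k1_{B_m}\|\le K\ell^{2-\theta}\langle k-m\rangle^{-\theta}$. Combining the two estimates,
$$
\|G_k1_{B_m}\|\le\varepsilon_\ell\langle k-m\rangle^{-\theta},\qquad\varepsilon_\ell\to0,
$$
uniformly in $R$ and the phases.

Furthermore, $\|\chi_kh\|\le K_\ell\langle k\rangle^{-\theta}$ for a constant $K_\ell$ independent of $R$. Since $\theta>2$, we also have $\sum_m\langle k-m\rangle^{-\theta}\langle m\rangle^{-\theta}\le K\langle k\rangle^{-\theta}$. The number $y^*=\max_k\langle k\rangle^\theta y_k$ is finite, and (22) implies
$$
(1-\vartheta)y^*\le K_\ell\sqrt E+K\varepsilon_\ell\,y^*.
$$
Fix $\ell$ so that $K\varepsilon_\ell\le(1-\vartheta)/2$. Then $y^*\le K\sqrt E$. For $u\in B_k$, the inequalities $\|U_u\|\le2y_k$ and $d_{u0}\le\ell\langle k\rangle$ prove (21). ∎
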